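# Sharp Posterior Consistency for a Latent Gaussian Process Model with Dependent Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trials in relapsing diseases record a binary outcome many times for each patient. Xu and Ji (2014) placed a periodic Gaussian process prior on the latent response curve. Their posterior consistency theorem takes all outcomes to be independent and requires extremely light hyperprior tails. We find a necessary and sufficient condition on the hyperpriors for the same posterior to be consistent under arbitrary within-patient dependence with boundedly many visits. The roughness parameter must have all exponential moments, and every positive power of the prior masses of unit frequency intervals must be summable. No tail condition is needed on the amplitude or the polynomial trend. We also compute the critical amount of dependence that a given prior on the period tolerates, and obtain adaptive contraction rates that are minimax up to logarithms. For the Gaussian hyperpriors used by Xu and Ji, the critical dependence index is exactly 2.

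## 1 Introduction

### 1.1 Background

In a trial for a relapsing disease, each patient contributes a correlated string of responses and nonresponses. Xu and Ji (2014) proposed a latent Gaussian process (LGP) model for such data. Their Theorem 1 concerns the response probability $p(t)=H(a(t))$, where $a$ is a Gaussian process (GP) with covariance
$$\theta_1^2\exp\{-r^2\sin^2(\pi(t-t')/\theta_2)\}.\tag{1}$$
It asserts posterior consistency at continuously differentiable latent curves under two restrictions. First, all outcomes are independent, including those of a single patient. Second, each of $\theta_1$, $r$ and $1/\theta_2$ has prior tail $O(\exp(-bx^{\kappa}))$ for some $\kappa>4$.

We study the same posterior without these restrictions. Dependence is measured by an index $D$. It equals 1 for independent outcomes and, for independent patients, is at most the largest number of visits per patient. The prior on $\theta_2$ determines an explicit number $D^*$. When $r$ has all exponential moments, we prove that consistency holds for $D<D^*$ and can fail for every $D>D^*$. We also prove that this moment condition is necessary for consistency at all $D$.

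### 1.2 Gaussian Process Priors

For independent observations, Ghosal and Roy (2006) and Choi and Schervish (2007) proved consistency of GP posteriors under tail conditions on the hyperpriors, and van der Vaart and van Zanten (2009) obtained adaptive rates. Li and Ghosal (2017) obtained adaptive rates for the kernel (1) with a known period, in boundary detection. Serra (2026) treats an unknown frequency in Gaussian white noise with series priors. For step-function priors and independent binary data, Coram and Lalley (2006) showed that no tail condition is needed unless the truth is identically $1/2$.

For dependent outcomes the product likelihood is a working likelihood, as in Liang and Zeger (1986), and the model is misspecified. Kleijn and van der Vaart (2006) and Shalizi (2009) give general sufficient conditions under misspecification; see Chatterjee and Bhattacharya (2020) for binary GP regression. Grünwald and Langford (2007) and Grünwald and van Ommen (2017) showed that misspecified posteriors can overfit. We know of no earlier necessary and sufficient condition, or critical value, for a hierarchical GP prior under dependence.

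Summing fractional powers of prior masses is an idea of Walker (2004), extended by Xing and Ranneby (2009). Our lower bound uses Lindeberg's method for a smoothed maximum, as in Chatterjee (2005). The main new tool is a covering lemma that is uniform in the amplitude, the trend and the frequency.

### 1.3 Motivating Example

For a lupus trial with 35 weekly visits, Xu and Ji use Gaussian priors on $\theta_1$, $r$ and $\theta_2$. These priors violate all three tail conditions of their theorem. We show that they nevertheless give consistency whenever $D<2$. We also show that they give inconsistency in trials with equally spaced visits, random offsets, a constant response probability and a design effect above 2. A log-normal prior on $\theta_2$ restores consistency for every $D$.

Section 2 specifies the model and Section 3 states the main theorem. Section 4 treats the integrated loss and rates. Section 5 gives the trial example, and Section 6 is a discussion. Proofs are in Appendix A and quoted results in Appendix B.

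## 2 Probability Model

### 2.1 Latent Gaussian Process

Rescale the trial period to $[0,1]$. Patient $j$ has $K_j$ visits, and $K=\sum_{j\le n}K_j$. List the times and outcomes patient by patient as $(t_i,e_i)$, $i\ge1$. Unless stated otherwise, the times are nonrandom and arbitrary, with ties allowed.

Let $H$ be a strictly increasing Lipschitz distribution function, and write $\omega=1/\theta_2$. The prior $\Pi$ is given by
$$p(t)=H(a(t)),\qquad a(t)=\mu(t)+\theta_1W(\omega t),\qquad \mu=\mu_0+Q.$$
Here $\mu_0$ is a fixed continuous function and $Q$ is a random polynomial of degree at most a fixed $M$. Given the other variables, $W$ is a centered stationary GP with covariance $R(u)=\exp(-r^2\sin^2\pi u)$.

Only absolute values of the hyperparameters enter (1), so we take them to be positive. Throughout, $Q,\theta_1,r,\theta_2$ are independent and $\Pi(\theta_2>1)>0$. The last condition gives the prior full support.

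Expanding $R(u)=\exp\{r^2(\cos2\pi u-1)/2\}$ shows that its Fourier coefficients $\lambda_k=\lambda_{-k}$ are positive. With independent standard normal $g_k$, we may therefore take
$$W(u)=\sum_{k\in\mathbb Z}\sqrt{\lambda_k}\,g_k\phi_k(u),\qquad \phi_k(u)=\cos2\pi ku+\sin2\pi ku.$$
Write $W^N$ for the sum over $|k|\le N$, and put $q=\lceil r\rceil$.

The truth is a continuous function $p_0:[0,1]\to(0,1)$ with $P_0(e_i=1)=p_0(t_i)$. As in Theorem 1 of Xu and Ji, the posterior is
$$\Pi(A\mid\mathbf e^K)=\frac{\int_A\Lambda\,d\Pi}{\int\Lambda\,d\Pi},\qquad 
\Lambda(p)=\prod_{i\le K}\Big(\frac{p(t_i)}{p_0(t_i)}\Big)^{e_i}\Big(\frac{1-p(t_i)}{1-p_0(t_i)}\Big)^{1-e_i}.$$

### 2.2 Dependent Outcomes

**Definition 1.** The outcomes have *dependence index at most* $D\ge1$ if, for all $K$ and all $f_i\ge0$,
$$E_0\prod_{i\le K}f_i(e_i)\le\prod_{i\le K}\{E_0f_i(e_i)^D\}^{1/D}.\tag{2}$$

Three cases are of interest.

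- Independent outcomes satisfy (2) with $D=1$.
- Independent patients with $K_j\le m$ satisfy (2) with $D=m$, whatever the dependence within patients. This is Hölder's inequality.
- Outcomes obtained by thresholding a Gaussian sequence satisfy (2) if the eigenvalues of its correlation matrices are at most $D$, by (B1). This allows unbounded follow-up and dependence between patients.

## 3 Posterior Consistency

Let $\|f\|_K^2=K^{-1}\sum_{i\le K}f(t_i)^2$. The *diameter* of a set of parameters is the supremum of $\max_{i\le K}|p(t_i)-p'(t_i)|$ over pairs in the set. The letters $c,C$ denote positive constants that may change between occurrences.

**Definition 2.** The prior is *$D$-consistent* if
$$\Pi(\|p-p_0\|_K>\epsilon\mid\mathbf e^K)\to0\quad\text{almost surely}$$
for every $\epsilon>0$, every design, every $p_0$ and every law of the outcomes with index at most $D$. The *critical index* of the prior is
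$$D^*=\sup\Big\{D\ge1:\sum_{l\ge0}w_l^{1/D}<\infty\Big\},\qquad w_l=\Pi(l\le\omega<l+1).$$

If $E\theta_2^{-\gamma}<\infty$, Hölder's inequality gives $D^*\ge1+\gamma$. If $\theta_2$ has a density of exact order $\theta^{\gamma-1}$ near zero, then $w_l\asymp l^{-1-\gamma}$ and $D^*=1+\gamma$.

Three lemmas lead to the main theorem.

**Lemma 1.** *Condition on $r$, and let $X=\sum_ke^{-|k|/q}g_k^2$. The constants below do not depend on $r$.*

*(a) For each $y>0$, $\lambda_k\le C_yq^{-1}e^{-y|k|/q}$. For large $q$, $\lambda_k\ge c/q$ when $|k|\le q$.*

*(b) At points whose distances in $\mathbb R/\mathbb Z$ are at least $1/q$, the covariance matrix of $W$ has all eigenvalues in $[1/5,2]$.*

*(c) For $x>0$, $\Pr(X>6q+4x)\le e^{-x}$. The function $W$ is almost surely entire, and for $\rho>0$,*
$$\|W-W^N\|_\infty\le Ce^{-N/q}X^{1/2},\qquad \sum_{c=0}^{q-1}\ \sup_{z\in\mathbb C,\,|z-c|\le\rho}|W(z/q)|^2\le C_\rho X.$$
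*In the first bound, $X$ may be replaced by its terms with $|k|>N$.*

*(d) Every continuous 1-periodic function lies in the uniform support of $W$.*

**Lemma 2.** *Let $\delta,\zeta,L>0$. There exist $\eta>0$ and $K_0$ with the following property. For every $K\ge K_0$, every design and every integer $l\ge0$, there is a family $\mathcal A_l$ of at most $e^{\zeta K}$ Borel sets of diameter at most $\delta$ such that*
$$\Pi\Big(p\notin\bigcup\mathcal A_l\ \Big|\ Q,\theta_1,r,\omega\Big)\le e^{-LK}$$
*for all $Q$, all $\theta_1$, all $r\le\eta K$ and all $\omega\in[l,l+1)$.*

**Lemma 3.** *Suppose that (2) holds and $0<\tau<1/D$. Put $c_1=\tau(1-\tau D)/24$, and let $0<\epsilon\le1$. If $A_1,A_2,\dots$ have diameter at most $c_1\epsilon^2$, then*
$$E_0\Big(\int_{(\bigcup_jA_j)\cap\{\|p-p_0\|_K>\epsilon\}}\Lambda\,d\Pi\Big)^\tau\le e^{-c_1K\epsilon^2}\sum_j\Pi(A_j)^\tau.$$

The condition on the roughness parameter is
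$$Ee^{sr}<\infty\quad\text{for every }s>0.\tag{R}$$

**Theorem 1.**

*(a) If (R) holds and $D<D^*$, the prior is $D$-consistent, and the convergence is exponentially fast in $K$. For $D=1$, (R) may be weakened to $Ee^{sr}<\infty$ for some $s>0$.*

*Suppose in addition that the uniform support of $\mu$ contains a constant function.*

*(b) If $D>D^*$, the prior is not $D$-consistent.*

*(c) The following are equivalent:*

1. *The prior is $D$-consistent for every finite $D$.*
2. *The convergence in Definition 2 holds whenever patients are independent and $\sup_jK_j<\infty$.*
3. *Condition (R) holds, and $\sum_lw_l^\tau<\infty$ for every $\tau>0$.*

The tail conditions of Xu and Ji imply statement 3. In their setting of independent outcomes, part (a) needs only one exponential moment of $r$ and one negative moment of $\theta_2$, of any order. It needs no tail condition on $\theta_1$ or $Q$, and no differentiability of $p_0$ or $\mu_0$.

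## 4 Posterior Inference

### 4.1 Integrated Loss

Xu and Ji state their conclusions for $\|p-p_0\|_1=\int_0^1|p-p_0|\,dt$ and for the metric of convergence in measure, which is at most $\|p-p_0\|_1^{1/2}$. Such conclusions require a design condition, since the data cannot distinguish truths that differ only on an unvisited interval.

**Theorem 2.** *Assume the hypotheses of Theorem 1(a), outcomes with index at most $D$, and one of the following.*

*(i) The $K_j$ are nonrandom and bounded, and the patients' vectors of visit times are independent. For large $n$, the average of the laws of $t_1,\dots,t_K$ is at least $c$ times Lebesgue measure. The assumptions on the outcomes hold given the times.*

*(ii) Every subinterval of $[0,1]$ of length $C/K$ contains one of $t_1,\dots,t_K$. Moreover, $\Pi(\max(\theta_1,r,\omega)>K^\kappa)\le Ce^{-cK}$ for some $0<\kappa<1/2$.*

*Then $\Pi(\|p-p_0\|_1>\epsilon\mid\mathbf e^K)\to0$ almost surely as $n\to\infty$, for every $\epsilon>0$.*

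The tail conditions of Xu and Ji are those of (ii) with $\kappa<1/4$.

### 4.2 Contraction Rates

Condition (R) is compatible with adaptation to unknown smoothness.

**Theorem 3.** *Let $\mu_0=0$. Let $Q$ have a random degree in $\{0,\dots,M\}$ and, given the degree, nondegenerate Gaussian coefficients. Let $\theta_1$ be the absolute value of a nondegenerate Gaussian variable, and let $\omega$ have a positive continuous density. Let $r$ have density proportional to $\exp\{-r\log^\kappa(e+r)\}$, where $\kappa>2$.*

*Suppose that the outcomes have index at most $D<D^*$ and that $H^{-1}(p_0)\in C^\alpha[0,1]$ for some $\alpha>0$. Then, for every design and a sufficiently large constant $A$,*
$$\Pi(\|p-p_0\|_K>A\epsilon_K\mid\mathbf e^K)\to0\ \text{ a.s.},\qquad \epsilon_K=(K^{-1}\log^\kappa K)^{\alpha/(2\alpha+1)}.$$

Up to the logarithm, this is the usual minimax rate for independent outcomes at equally spaced times.

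## 5 Trial Example

Each patient has $m\ge2$ visits with spacing $h\in(0,1/m]$, at times
$$t_{jk}=U_j+(k-1)h,\qquad k=1,\dots,m.$$
The offsets $U_j$ are independent and uniform on $[0,1-(m-1)h]$. The vectors $(e_{j1},\dots,e_{jm})$ are i.i.d. and independent of the offsets, and each coordinate has the same mean $p_0\in(0,1)$. The *design effect* is
$$F=\frac{\operatorname{Var}(e_{j1}+\dots+e_{jm})}{mp_0(1-p_0)}.$$

**Theorem 4.** *Suppose that the uniform support of $\mu$ contains a constant function.*

*(a) If $F>D^*$, then for almost every $h$ there are $\epsilon,c>0$ and a nonrandom subsequence of sample sizes along which, almost surely, eventually*
$$\Pi\big(\|p-p_0\|_K\le\epsilon\ \text{ or }\ \|p-p_0\|_1\le\epsilon\mid\mathbf e^K\big)\le e^{-cn}.$$

*(b) If $\theta_2$ has a density at least $c\theta^{\gamma-1}$ near zero and $F>1+\gamma$, the same holds for every $h$ and along the whole sequence.*

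The Gaussian hyperpriors of Xu and Ji satisfy (R) and have $\gamma=1$, so $D^*=2$. Suppose that 35 outcomes per patient arise by thresholding a stationary Gaussian sequence at its mean. Suppose also that its correlations are nonnegative, and at least $3/4$ at lag one. The arcsine formula for Gaussian signs gives
$$F\ge1+2\cdot\frac{34}{35}\cdot\frac2\pi\arcsin\frac34>2.$$
The posterior is therefore inconsistent. With a log-normal prior on $\theta_2$ we have $D^*=\infty$, and Theorems 1 and 2(i) give consistency in the same trial.

## 6 Discussion

Under dependence, the prior on the period determines how much correlation the posterior can tolerate. Our proof of inconsistency uses frequencies that are exponentially large in $n$. It concerns the exact posterior, and a Markov chain of practical length may never visit these frequencies.

Two questions remain open: the boundary case $D=D^*$, and the weakest condition on $r$ for a single fixed $D$. Like Theorem 1 of Xu and Ji, our results concern the product likelihood, rather than the patient-specific likelihood used in their computations.

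## Appendix A: Proofs of Lemmas and Theorems

Put $C_0=1/\min_t\min\{p_0(t),1-p_0(t)\}$. We repeatedly use
$$\Lambda(p)\le\prod_{i\le K}\big(1+C_0|p-p_0|(t_i)\big)\le\exp(C_0K\|p-p_0\|_K)\le e^{C_0K}.\tag{3}$$

### A.1: Proof of Lemma 1

If $q\ge2$, then $r>q/2$, so $R(u)\le e^{-q^2u^2}$ for $|u|\le1/2$. Hence $\int_0^1R\le2/q$, which also holds for $q=1$.

(a) Put $x=y/q$. Then
$$|R(u\pm ix/2\pi)|=\exp\{r^2(\cosh x\cos2\pi u-1)/2\}\le e^{(\cosh y-1)/2}R(u),$$
because $q^2(\cosh(y/q)-1)\le\cosh y-1$. Shifting the contour in the integral defining $\lambda_k$ gives the upper bound. For the lower bound, write
$$r\lambda_k=\int_{-r/2}^{r/2}R(v/r)\cos(2\pi kv/r)\,dv.$$
Here $R(v/r)\le e^{-4v^2}$ and $R(v/r)\to e^{-\pi^2v^2}$ as $r\to\infty$. Thus $r\lambda_k-\pi^{-1/2}e^{-k^2/r^2}\to0$ uniformly in $k$.

(b) For $q=1$ there is only one point. Otherwise the off-diagonal entries in each row sum to at most $2\sum_{j\ge1}e^{-j^2}<4/5$.

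(c) We have $Ee^{X/4}\le\exp(\frac12\sum_ke^{-|k|/q})\le e^{3q/2}$, which gives the tail bound. Since $X<\infty$, part (a) shows that $W$ is entire. The truncation bound follows from Cauchy–Schwarz and (a) with $y=3$.

Let $V(z)=W(z/q)$. For $|y|\le\rho+1$, Parseval's identity and (a) give
$$\int_0^q|V(x+iy)|^2dx=q\sum_k\lambda_kg_k^2\cosh(4\pi ky/q)\le C_\rho X.$$
By subharmonicity, $\sup_{|z-c|\le\rho}|V|^2$ is at most $\pi^{-1}$ times the integral of $|V|^2$ over the square with center $c$ and side $2\rho+2$. Modulo $q$, these squares cover each point at most $2\rho+3$ times. Summing over $c$ proves the last bound.

(d) It suffices to treat a trigonometric polynomial $f$. For large $N$, the process $W^N$ is arbitrarily close to $f$ with positive probability. The independent remainder is small with positive probability by (c). ∎

### A.2: Proof of Lemma 2

Choose an integer $J\ge1/\delta$, and let $Y=\{H^{-1}(j/(J+1)):1\le j\le J\}$. The *pattern* of $a$ is the vector of signs of $a(t_i)-y$, for $i\le K$ and $y\in Y$. Almost surely it has no zero entry. The functions with a given pattern form a set of diameter at most $\delta$. We shall construct a list of at most $e^{\zeta K}$ patterns that contains the realized one with the required probability.

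Fix $Q,\theta_1,r,\omega$ as in the statement, so that $q\le2\eta K$ for large $K$. Put
$$V(x)=W(x/q),\quad x_i=q\omega t_i,\quad c_i=\lfloor x_i\rfloor\bmod q,\quad z_{iy}=(y-\mu(t_i))/\theta_1.$$
The pattern consists of the signs of $V(x_i)-z_{iy}$. We call $c\in\{0,\dots,q-1\}$ a cell, and let $n_c=\#\{i:c_i=c\}$.

*Step 1: margins.* Let $\Delta_c$ be the minimum of 1 and of all $|V(x_i)-z_{iy}|$ with $c_i=c$ and $y\in Y$. Color the cells with three colors so that distinct cells adjacent modulo $q$ have different colors.

Choose one pair $(i,y)$ in each occupied cell of one color. By Lemma 1(b), the chosen values $V(x_i)$ are distributed as a Gaussian vector plus independent $N(0,1/5)$ variables. Such a variable $Z$ has density at most 1, so
$$E\min(1,|Z-z|)^{-1/2}\le5\quad\text{for every }z.$$
Conditioning on the Gaussian vector and summing over the choices of pairs gives
$$E\prod_{c\text{ of one color}}\Delta_c^{-1/2}\le\prod_{c:\,n_c\ge1}5Jn_c\le(10J)^K.$$
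By Hölder's inequality, $E\prod_c\Delta_c^{-1/6}\le(10J)^K$. Hence, except with probability $e^{-(L+1)K}$,
$$\sum_c\log(1/\Delta_c)\le C_1K,\qquad C_1=6(L+1+\log(10J)).\tag{4}$$

*Step 2: polynomial approximation.* Let $\sigma\in(0,1/2)$, to be chosen in Step 3. Choose $\rho\ge2$ with $(1+C_1)/\log\rho\le\sigma/2$, and set
$$B_c=\max\Big(1,\sup_{|z-c|\le\rho}|V(z)|\Big).$$
For $q\le K$, Lemma 1(c) gives $\sum_cB_c^2\le C_2K$ except with probability $e^{-(L+1)K}$. The constant $C_2$ depends only on $\rho$ and $L$. By Jensen's inequality,
$$\sum_c\log B_c\le\frac q2\log\frac{C_2K}{q}\le K,\tag{5}$$
provided $\eta\le\sigma/8$ is small enough.

Put $d_c=1+\lfloor\log(2B_c/\Delta_c)/\log\rho\rfloor$. Let $P_c$ be the Taylor polynomial of $V(c+\cdot)$ of degree at most $d_c-1$. By Cauchy's estimates, its error on $[0,1]$ is at most $2B_c\rho^{-d_c}<\Delta_c$. The pattern is therefore the sign vector of
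$$\mu_0(t_i)-y+Q(t_i)+\theta_1P_{c_i}(q\omega t_i-\lfloor x_i\rfloor).\tag{6}$$
By (4) and (5), with probability at least $1-e^{-LK}$,
$$\sum_cd_c\le2q+\frac{(1+C_1)K}{\log\rho}\le\sigma K.\tag{7}$$

*Step 3: counting.* We count the sign vectors without zeros that (6) can produce subject to (7), over all $q$, $Q$, $\theta_1$, $P_c$ and $\omega\in[l,l+1)$.

The sequence $(d_0,\dots,d_{q-1})$ is a composition of an integer at most $\sigma K$. There are at most $2^{\sigma K}$ choices, including the choice of $q$. Given $q$, each $\lfloor q\omega t_i\rfloor$ is nondecreasing in $\omega$ and jumps at most $q$ times. The vector of these integers thus takes at most $1+K^2$ values.

Fix both choices. Then (6) has the form $T(\omega)b$, where $b\in\mathbb R^N$ and $N=M+2+\sum_cd_c\le2\sigma K$ for large $K$. The matrix $T(\omega)$ has $KJ$ rows, and its entries are polynomials in $\omega$ of degree at most $K$. Put $\Gamma=\binom{KJ+N}{N}$. By (B4), each fixed $\omega$ yields at most $\Gamma$ sign vectors.

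The set of attainable sign vectors depends only on the signs of the minors of $T(\omega)$. Indeed, by (B4), a sign vector is unattainable exactly when the correspondingly signed rows have a nontrivial nonnegative linear dependence. Such a dependence with minimal support is carried by a minimal dependent set of rows. The vanishing minors determine these sets, and Cramer's rule determines the signs of their dependences from the signs of the minors.

There are fewer than $\Gamma$ minors. Each vanishes identically or has at most $K^2$ roots. Their signs are therefore constant on each of at most $2K^2\Gamma+1$ points and intervals. The total number of patterns is at most
$$2^{\sigma K}(1+K^2)(2K^2\bar\Gamma+1)\bar\Gamma,\qquad \bar\Gamma=\Big(\frac{e(J+1)}{2\sigma}\Big)^{2\sigma K}\ge\Gamma.$$
For $\sigma$ small enough in terms of $\zeta$ and $J$, this is at most $e^{\zeta K}$ for large $K$. ∎

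### A.3: Proof of Lemma 3

Put $u=\tau D<1$ and $\delta=c_1\epsilon^2$. Consider an $A_j$ containing some $p_1$ with $\|p_1-p_0\|_K>\epsilon$, and let $v=(p_1+\delta)/(1+2\delta)$. Then $\|v-p_0\|_K\ge\epsilon/2$. At the design points, every $p\in A_j$ satisfies $p\le(1+2\delta)v$ and $1-p\le(1+2\delta)(1-v)$. Hence $\Lambda(p)\le e^{2\delta K}\Lambda(v)$.

For $x\in(0,1)$, the function $y\mapsto x^{1-u}y^u+(1-x)^{1-u}(1-y)^u$ has value 1 and derivative 0 at $y=x$. Its second derivative is at most $-u(1-u)$ on $(0,1)$. Thus (2) gives
$$E_0\Lambda(v)^\tau\le\exp\Big\{-\frac{u(1-u)}{2D}K\|v-p_0\|_K^2\Big\}\le e^{-3c_1K\epsilon^2}.$$
It follows that $E_0(\int_{A_j}\Lambda\,d\Pi)^\tau\le\Pi(A_j)^\tau e^{-c_1K\epsilon^2}$. Sum over such $j$, using the subadditivity of $x^\tau$. ∎

### A.4: Proof of Theorem 1

Parts (b) and (c) use Theorem 4, whose proof in A.7 does not use Theorem 1.

(a) When $\theta_2>1$, the function $u\mapsto\{H^{-1}(p_0)-\mu\}(\theta_2u)/\theta_1$ on $[0,1/\theta_2]$ has a continuous 1-periodic extension. By Lemma 1(d), $\Pi(\|p-p_0\|_\infty\le\delta)>0$ for every $\delta>0$. For small $\delta$ we have $\Lambda\ge e^{-2C_0\delta K}$ on this set. Consequently, uniformly in the data,
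$$\int\Lambda\,d\Pi\ge e^{-o(K)}.\tag{8}$$

Choose $\tau\in(1/D^*,1/D)$, so that $\sum_lw_l^\tau<\infty$. Given $\epsilon\le1$, apply Lemma 2 with $\delta=c_1\epsilon^2$, $\zeta=\delta/2$ and $L=C_0+1$. Let $\mathcal G$ be the union of the events
$$\{p\in A,\ l\le\omega<l+1\},\qquad A\in\mathcal A_l,\quad l\ge0.$$
Lemma 3 yields
$$E_0\Big(\int_{\mathcal G\cap\{\|p-p_0\|_K>\epsilon\}}\Lambda\,d\Pi\Big)^\tau\le e^{-\zeta K}\sum_lw_l^\tau.$$
By Markov's inequality and Borel–Cantelli, this integral is almost surely exponentially small.

Next, $\Pi(\mathcal G^c)\le e^{-LK}+\Pi(r>\eta K)$. Under (R) this is $O(e^{-LK})$, and (3) gives $\int_{\mathcal G^c}\Lambda\,d\Pi=O(e^{-K})$. If $D=1$, then $E_0\int_{\mathcal G^c}\Lambda\,d\Pi\le\Pi(\mathcal G^c)$. One exponential moment of $r$ makes this exponentially small, and Borel–Cantelli applies again. Dividing by (8) proves (a).

(b) Write $D=d(1+\rho)$ with $d=\lfloor D\rfloor$ and $0\le\rho<1$. Give each patient two fair bits with correlation $\rho$, and repeat each bit $d$ times, so that $m=2d$. By (B2) followed by Hölder's inequality, the outcomes of independent such patients satisfy (2). Their design effect is $F=d(1+\rho)=D>D^*$. Apply Theorem 4(a), and use Fubini's theorem to fix a realization of the design.

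(c) Statement 3 implies statement 1 by (a), and statement 1 implies statement 2 by Section 2.2. If $D^*<\infty$, the example in (b) violates statement 2. It remains to show that statement 2 fails when $Ee^{sr}=\infty$ for some $s$.

In that case $\Pi(\lceil r\rceil=q)\ge e^{-2sq}$ for infinitely many $q$. Choose $\Theta$ such that the event
$$1+1/\Theta\le\theta_2\le\Theta,\qquad 1/\Theta\le\theta_1\le\Theta,\qquad\|\mu\|_\infty\le\Theta\tag{9}$$
has positive probability. Let $u_1,u_2,\dots$ be the dyadic sequence $\frac12,\frac14,\frac34,\frac18,\dots$. Its first $n$ terms are at least $1/(2n)$ apart. Observe patient $j$ a total of $m$ times at $u_j$, with all $m$ outcomes equal to one fair bit. Thus $p_0\equiv1/2$.

For a large $q$ as above, take $n=\lfloor q/(2\Theta)\rfloor$. On (9), the points $u_j/\theta_2$, $j\le n$, are $1/q$-separated in $\mathbb R/\mathbb Z$. Require $p(u_j)\in[3/4,7/8]$ if the $j$th bit is 1, and $p(u_j)\in[1/8,1/4]$ otherwise. This confines $(W(u_j/\theta_2))_{j\le n}$ to a box inside $[-C,C]^n$ with sides at least $c$. By Lemma 1(b), the box has conditional probability at least $e^{-Cn}$, where $C$ does not depend on $m$. On it, $\Lambda\ge(3/2)^{mn}$. Therefore
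$$\int\Lambda\,d\Pi\ge\exp\{n(m\log(3/2)-C)\}\ge e^{K/3}$$
if $m$ is large. By (3), $\Pi(\|p-p_0\|_K\le1/12\mid\mathbf e^K)\le e^{-K/6}$ along this subsequence. ∎

### A.5: Proof of Theorem 2

Any sets $B_K$ with $\Pi(B_K)\le e^{-cK}$ eventually have posterior mass tending to zero. Indeed, (3) and (8) handle their intersection with $\{\|p-p_0\|_K\le c/(2C_0)\}$, and Theorem 1(a) handles the rest. It thus suffices to find $\epsilon'>0$ such that
$$B_K=\{\|p-p_0\|_1>\epsilon,\ \|p-p_0\|_K\le\epsilon'\}$$
has exponentially small prior mass.

(i) Fix $p$ with $\|p-p_0\|_1>\epsilon$. The sum $\sum_i|p-p_0|(t_i)$ consists of bounded independent patient contributions and has mean at least $c\epsilon K$. Take $\epsilon'=c\epsilon/2$. By Hoeffding's inequality, the design probability that $p\in B_K$ is exponentially small, uniformly in $p$. Fubini's theorem, Markov's inequality and Borel–Cantelli give the claim for almost every design.

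(ii) Outside an event of exponentially small prior mass, $\theta_1,r,\omega\le K^\kappa$ and $X\le K^2$. With $N=\lceil4q\log K\rceil$, Lemma 1(c) then gives $\theta_1\|W-W^N\|_\infty\le CK^{-2}$.

Fix polynomials $\mu_1$ and $p_1$ uniformly within $\delta$ of $\mu_0$ and $p_0$, and put $\tilde a=\mu_1+Q+\theta_1W^N(\omega\,\cdot)$. A derivative of $\tilde a$ of fixed order is a trigonometric polynomial of degree at most $N$ in $\omega t$. It vanishes identically or has at most $2N(\omega+1)=o(K)$ zeros in $[0,1]$. By Rolle's theorem, $\tilde a$ has $o(K)$ intervals of monotonicity. Hence $f=|H(\tilde a)-p_1|$ has total variation $o(K)$.

Partition $[0,1]$ into intervals of length $O(1/K)$ that each contain a design point. This gives $\int f\le CK^{-1}\sum_if(t_i)+o(1)$, and so
$$\|p-p_0\|_1\le C(\|p-p_0\|_K+\delta)+o(1)$$
uniformly outside the exceptional event. Take $\delta$ and $\epsilon'$ small. ∎

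### A.6: Proof of Theorem 3

*Prior mass.* Choose a 1-periodic $f_0\in C^\alpha$ with $f_0(t/2)=H^{-1}(p_0(t))$ on $[0,1]$, and put $N=\lceil\epsilon_K^{-1/\alpha}\rceil$. Jackson's theorem gives $f_N=\sum_{|k|\le N}b_k\phi_k$ with $\|f_N-f_0\|_\infty\le C\epsilon_K$. Then $\sum b_k^2\le C$, and $\|f_N'\|_\infty\le CN$ by Bernstein's inequality. Set $b_k=0$ for $|k|>N$, and let $N'=\lceil4N\log K\rceil$.

Require $q=N$, $\theta_1\in[1,2]$, $|\omega-1/2|\le K^{-2}$ and $\|Q\|_\infty\le1/K$. This has probability at least $\exp(-CN\log^\kappa K)$. Require further that
$$|\theta_1\sqrt{\lambda_k}g_k-b_k|\le K^{-3}\quad(|k|\le N'),\qquad\sum_{|k|>N'}e^{-|k|/q}g_k^2\le K.$$
The last event has probability at least $1/2$. For a standard normal $g$,
$$\Pr(|g-x|\le\delta)\ge e^{-x^2/2}\Pr(|g|\le\delta).$$
Also $\lambda_k\le1$, and $\sum b_k^2/\lambda_k\le CN$ by Lemma 1(a). The further requirements thus have conditional probability at least $\exp(-CN\log^2K)$. By Lemma 1(c), all requirements together place $p$ in $B=\{\|p-p_0\|_\infty\le C\epsilon_K\}$. Since $N\log^\kappa K\asymp K\epsilon_K^2$, we get $\Pi(B)\ge e^{-CK\epsilon_K^2}$.

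*Denominator.* Taylor expansion on $B$ and Jensen's inequality give
$$\log\int\Lambda\,d\Pi\ge\sum_iz_i(e_i-p_0(t_i))-CK\epsilon_K^2,$$
with nonrandom $|z_i|\le C\epsilon_K$. By (2) and Hoeffding's lemma, the moment generating function of the sum at $s$ is at most $\exp(Ds^2\sum z_i^2/8)$. The sum is therefore below $-K\epsilon_K^2$ with probability at most $e^{-cK\epsilon_K^2}$. Almost surely, eventually, $\int\Lambda\,d\Pi\ge e^{-CK\epsilon_K^2}$.

*Numerator.* Let $\mathcal E$ be the event that $X\le K^2$ and that $\theta_1$, $r$ and all coefficients of $Q$ are at most $K$ in absolute value. Then $\Pi(\mathcal E^c)\le e^{-(C_0+1)K}$ for large $K$, so $\mathcal E^c$ is negligible by (3).

Fix $q$ and $l=\lfloor\omega\rfloor$. On $\mathcal E$, the function $\theta_1W$ is within $CK^{-2}$ of its truncation at $\lceil4q\log K\rceil$, whose coefficients are at most $CK^2$ in absolute value. Round these coefficients, those of $Q$, and $\omega-l$ to a grid of mesh $K^{-C}$, with $C$ large. This covers the corresponding part of $\mathcal E$ by $\exp(Cq\log^2K)$ sets of diameter at most $1/K$.

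For $\tau\in(1/D^*,1/D)$, the sum of the $\tau$th powers of the masses of all these sets is at most
$$C\sum_lw_l^\tau\sum_{q\ge1}\exp(Cq\log^2K-cq\log^\kappa q)\le\exp(K^{o(1)}).$$
Indeed, since $\kappa>2$, the terms are at most $e^{-q}$ once $q$ exceeds a threshold of size $K^{o(1)}$. Lemma 3 with $\epsilon=A\epsilon_K$ and Borel–Cantelli now bound the numerator over $\mathcal E$ by $\exp(-c_1A^2K\epsilon_K^2/2)$, almost surely eventually. Take $A$ large. ∎

### A.7: Proof of Theorem 4

In (a), fix $G\in(D^*,F)$. In (b), put $G=1+\gamma$. Let $v=p_0(1-p_0)$, let $b>0$ be small, and set
$$x=\frac{b^2m}{4vF}.$$
Implied constants in terms involving powers of $b$ do not depend on $b$, $h$ or $n$. The constants $c,C$ may depend on $b$ and $h$.

*Step 1: candidate frequencies.* For the relevant $n$, we construct a nonrandom set $\mathcal V\subset[1/b,\infty)$ whose points are at least $1/b$ apart, such that $ce^{xn}\le|\mathcal V|\le Ce^{xn}$ and
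$$\operatorname{dist}(\nu h,\mathbb Z)\le b^2,\qquad\Pi(|\omega-\nu|\le b^2)\ge ce^{-Gxn}\qquad(\nu\in\mathcal V).\tag{10}$$

In (b), the density of $\omega$ is at least $c\omega^{-G}$ for large $\omega$. Take $\mathcal V=\{jd/h:1\le j\le e^{xn}\}$ with a large fixed integer $d$.

In (a), the $N$th largest of the $w_l$ is at least $N^{-G}$ for infinitely many $N$, since otherwise $D^*\ge G$. Pass to a sequence of such $N$ that at least doubles at each step, and put $n=\lceil x^{-1}\log N\rceil$. Each of the $N$ heaviest unit intervals contains a point $\nu$ with $\Pi(|\omega-\nu|\le b^2)\ge cN^{-G}$.

Let $d=\lceil1/b\rceil+1$. Discard the intervals with $l<d$, and keep the most frequent residue class of $l$ modulo $d$. This leaves a set $\mathcal V'$ of at least $cN$ points with the required separation. For every integer $k\ne0$, expanding the square gives
$$\int_0^1\Big|\frac1{|\mathcal V'|}\sum_{\nu\in\mathcal V'}e^{2\pi ik\nu h}\Big|^2dh\le\frac{C\log N}{N}.$$
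These bounds are summable along the sequence. By Weyl's criterion, for almost every $h$, the proportion of $\nu\in\mathcal V'$ with $\operatorname{dist}(\nu h,\mathbb Z)\le b^2$ tends to $2b^2$. Let $\mathcal V$ consist of these points.

*Step 2: likelihood near a candidate.* Let $a_*$ be a constant in the support of $\mu$. Let $B_\nu$ be the event
$$|\omega-\nu|\le b^2,\quad\|\mu-a_*\|_\infty\le b^3,\quad\|a_*+\theta_1W-H^{-1}(p_0+b\cos(2\pi\,\cdot))\|_\infty\le b^3.$$
Independence, Lemma 1(d) and (10) give $\Pi(B_\nu)\ge ce^{-Gxn}$. Write $\psi_{j\nu}=\cos2\pi\nu U_j$. On $B_\nu$, the first part of (10) gives
$$p(t_{jk})=p_0+b\psi_{j\nu}+O(b^3).$$

Put $\xi_j=\sum_k(e_{jk}-p_0)$, $\chi_j=\sum_k(e_{jk}-p_0)^2$ and $S_\nu=\sum_j\xi_j\psi_{j\nu}$. Each factor of $\Lambda$ equals $1+(e_{jk}-p_0)(p(t_{jk})-p_0)/v$. Hence, on $B_\nu$,
$$\log\Lambda=\frac bvS_\nu-\frac{b^2}{2v^2}\sum_j\chi_j\psi_{j\nu}^2+O(nb^3).\tag{11}$$

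The offsets are uniform on an interval of length at least $1/m$, so $E\psi_{j\nu}\psi_{j\nu'}=\frac12\mathbf 1\{\nu=\nu'\}+O(b)$. Also $E\chi_j=mv$. Since $x=O(b^2)$, Hoeffding's inequality and a union bound give, except with probability $Ce^{-cn}$,
$$\frac1n\sum_j\psi_{j\nu}\psi_{j\nu'}=\tfrac12\mathbf 1\{\nu=\nu'\}+O(b),\qquad\frac1n\sum_j\chi_j\psi_{j\nu}^2=\frac{mv}2+O(b)\tag{12}$$
for all $\nu,\nu'\in\mathcal V$.

*Step 3: the best candidate.* Condition on offsets satisfying the first part of (12). The $\xi_j$ remain i.i.d., centered and bounded, with variance $mvF$. Let $\tilde S_\nu$ be $S_\nu$ with the $\xi_j$ replaced by independent $N(0,mvF)$ variables. For $\nu\ne\nu'$,
$$E(\tilde S_\nu-\tilde S_{\nu'})^2=nmvF(1+O(b)).$$
Compare with independent normal variables using (B3). For large $n$,
$$E\max_\nu\tilde S_\nu\ge n\sqrt{xmvF}\,(1-O(b))=n\{bm/2-O(b^2)\}.$$

Now let $\beta=b^{2/3}$ and
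$$\Phi(z)=\beta^{-1}\log\sum_\nu\exp\Big(\beta\sum_jz_j\psi_{j\nu}\Big).$$
This differs from $\max_\nu\sum_jz_j\psi_{j\nu}$ by at most $\beta^{-1}\log|\mathcal V|=O(nb^{4/3})$. Its third derivative in $z_j$ is $\beta^2$ times the third central moment of a variable in $[-1,1]$, and so is bounded by $8\beta^2$.

Replace the $\xi_j$ by the normal variables one at a time. The first two moments agree, so Taylor's formula shows that $E\Phi$ changes by $O(n\beta^2)=O(nb^{4/3})$ in total. Finally, changing one $\xi_j$ changes $\max_\nu S_\nu$ by at most $m$. By the bounded differences inequality, except with probability $e^{-cn}$,
$$\max_\nu S_\nu\ge n\{bm/2-O(b^{4/3})\}.\tag{13}$$

*Step 4: conclusion.* For the maximizing $\nu$, equations (11)–(13) give
$$\log\Lambda\ge n\{b^2m/(4v)-O(b^{7/3})\}=n\{Fx-O(b^{7/3})\}\quad\text{on }B_\nu.$$
Therefore
$$\int\Lambda\,d\Pi\ge c\exp\big[n\{(F-G)x-O(b^{7/3})\}\big].$$
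Since $x$ is a fixed multiple of $b^2$, we can choose $b$, independently of $h$, so that the exponent is positive. By Borel–Cantelli there is $c_2>0$ such that $\int\Lambda\,d\Pi\ge e^{c_2n}$ almost surely, eventually along the chosen sample sizes.

By (3), the integral of $\Lambda$ over $\{\|p-p_0\|_K\le\epsilon\}$ is at most $e^{C_0m\epsilon n}$. For the other neighborhood, note that the factor of $\Lambda$ belonging to patient $j$ is at most $1+C\sum_k|p-p_0|(t_{jk})$, and that each $t_{jk}$ has density at most $m$. Independence of patients gives $E\Lambda(p)\le e^{C\epsilon n}$ whenever $\|p-p_0\|_1\le\epsilon$. By Fubini's theorem, Markov's inequality and Borel–Cantelli, the integral over these $p$ is eventually at most $e^{2C\epsilon n}$. Taking $\epsilon$ small completes the proof. ∎

## Appendix B: Quoted Results

**(B1)** (Chen, Dafnis and Paouris, 2015, Theorem 1.) Let $(Z_1,\dots,Z_K)$ be Gaussian, with all eigenvalues of its correlation matrix at most $D$. Then $E\prod f_i(Z_i)\le\prod\{Ef_i(Z_i)^D\}^{1/D}$ for all measurable $f_i\ge0$.

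**(B2)** (Two-function hypercontractivity; O'Donnell, 2014, Chapters 9–10.) If $e,e'$ are fair bits with correlation $\rho\in[0,1]$, then $Ef(e)g(e')\le\|f(e)\|_{1+\rho}\|g(e')\|_{1+\rho}$.

**(B3)** (Sudakov–Fernique; Adler and Taylor, 2007, Chapter 2.) If centered Gaussian vectors satisfy $E(Z_i-Z_j)^2\ge E(Z_i'-Z_j')^2$ for all $i,j$, then $E\max Z_i\ge E\max Z_i'$. We use this with the standard fact that the expected maximum of $N$ independent standard normal variables is $(1+o(1))\sqrt{2\log N}$.

**(B4)** For a real $k\times N$ matrix $T$, the vectors $Tb$ realize at most $\sum_{j\le N}\binom kj\le\binom{k+N}N$ sign vectors without zeros (Cover, 1965). By Gordan's theorem, the system $Tb>0$ is unsolvable if and only if $T^{\mathsf T}z=0$ for some nonzero $z\ge0$.

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Chatterjee, D. and Bhattacharya, S. (2020). Posterior convergence of nonparametric binary and Poisson regression under possible misspecifications. arXiv:2005.00234.

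Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 643–689.

Choi, T. and Schervish, M. J. (2007). On posterior consistency in nonparametric regression problems. *J. Multivariate Anal.* 98, 1969–1987.

Coram, M. and Lalley, S. P. (2006). Consistency of Bayes estimators of a binary regression function. *Ann. Statist.* 34, 1233–1269.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 326–334.

Ghosal, S. and Roy, A. (2006). Posterior consistency of Gaussian process prior for nonparametric binary regression. *Ann. Statist.* 34, 2413–2429.

Grünwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Mach. Learn.* 66, 119–149.

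Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Anal.* 12, 1069–1103.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* 34, 837–877.

Li, M. and Ghosal, S. (2017). Bayesian detection of image boundaries. *Ann. Statist.* 45, 2190–2217.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73, 13–22.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Serra, P. (2026). A semi-parametric Bernstein–von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821.

Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* 3, 1039–1074.

van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* 37, 2655–2675.

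Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* 32, 2028–2043.

Xing, Y. and Ranneby, B. (2009). Sufficient conditions for Bayesian consistency. *J. Statist. Plann. Inference* 139, 2479–2489.

Xu, Y. and Ji, Y. (2014). A latent Gaussian process model with application to monitoring clinical trials. arXiv:1403.7853.
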